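\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{task}[definition]{Task}

\newcommand{\Pos}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Fac}{\mathsf{Fac}}
\newcommand{\Pref}{\mathsf{Pref}}
\newcommand{\core}{\mathsf{core}}

\title{Learning Language-Minimal DFAs from Positive Examples\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to learn an automaton from positive examples is to ask for a DFA with at most $n$ states that accepts the examples and whose language is minimal for inclusion. The known algorithms call SAT or ILP solvers, and none is known to run in time $2^{o(n)}$. Bordais and Neider reduced the task to minimizing a count of accepted words, proved that problem NP-complete, and left open whether language minimality is easier. We show that it is. Over any fixed alphabet, a language-minimal DFA can be computed deterministically in time $2^{\sqrt n\,(\log N)^{O(1)}}$, where $N$ is the size of the input. The running time is quasi-polynomial when the examples have polylogarithmic length or come from a sufficiently random source. In contrast, word counting is NP-hard already for binary examples of logarithmic length, and it admits no $2^{o(n/\log n)}$ algorithm on such examples unless the Exponential Time Hypothesis fails.
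\end{abstract}

\section{Introduction}

The logs of a system record behaviors that it can exhibit, and say nothing of those it cannot. A model learned from logs must therefore be inferred from positive examples alone. For deterministic finite automata (DFAs), Avellaneda and Petrenko \cite{AP18} proposed the following criterion. Given a sample $\Pos$ and a bound $n$, find a DFA with at most $n$ states that accepts $\Pos$, such that no other such DFA has a strictly smaller language. We call such a DFA \emph{language-minimal}.

Their algorithm, like the symbolic algorithm of Roy et al.\ \cite{Roy23}, repeatedly asks a SAT solver for a better automaton. Bordais and Neider \cite{BN25} showed that polynomially many calls suffice, because a DFA accepting the fewest words of length at most $2n-2$ is language-minimal. They also proved that minimizing this number is NP-hard over a binary alphabet. As they point out, the lower bound concerns word counting only. It leaves open whether the original task is intrinsically easier, and whether it needs a SAT solver at all. Each solver call searches through whole transition tables. To our knowledge, no $2^{o(n)}$ algorithm was known, even for binary samples of size polynomial in $n$.

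\paragraph{Our contributions.}
We give a deterministic algorithm that uses no solver and, over any fixed alphabet, finds a language-minimal DFA in time
\[
2^{\min(\sqrt n,\,\mu)\cdot(\log N)^{O(1)}}.
\]
Here $N$ is the size of the input and $\mu$ is the length of a longest minimal absent word of the sample (Theorem~\ref{thm:main}). The bound with $\sqrt n$ holds for every sample. The bound with $\mu$ is quasi-polynomial for short examples, and with high probability for random examples of any length (Corollary~\ref{cor:qp}). The output is always exactly minimal and has at most $n$ states.

We also show that word counting stays NP-hard for binary examples of logarithmic length (Theorem~\ref{thm:hard}). This answers the question of \cite{BN25}: on these instances language minimality is strictly easier than word counting, unless all of NP has quasi-polynomial algorithms.

The algorithm exploits the freedom to choose \emph{which} minimal language to return. It adds upper bounds on the language until nearly all states of every remaining automaton are accounted for, and it enumerates the few others. The main work is to choose these bounds so that their satisfiability can be decided along the way.

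\paragraph{Related work.}
Finding a small DFA consistent with positive and negative examples is NP-hard \cite{Gold78}, also over a binary alphabet \cite{LOW24}. Inclusion-minimal hypotheses for positive data were studied by Angluin \cite{Ang80} for pattern languages. Reaching a minimal DFA by accumulating negative information is the approach of \cite{AP18}.

We borrow two further ideas. Our order of exploration combines heavy and light edges \cite{ST83} with the halving argument of online learning \cite{Lit88}. The term $\sqrt n$ comes from Robson's method for separating words \cite{Rob89}, which detects an aperiodic factor at a given position modulo a prime. Sharper bounds for separating words are known \cite{Cha21,Bat26}. They concern one pair of words read from the initial state, whereas we must handle several pairs from every state.

\section{Definitions and notations}

\paragraph{Words and automata.}
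Let $\Sigma$ be an alphabet of size $\sigma\ge2$. (Over one letter there are only $O(n^2)$ transition structures to try.) For $w=a_0\cdots a_{m-1}$ we write $w[i,j):=a_i\cdots a_{j-1}$. Logarithms are in base $2$. All DFAs are complete, and $|\A|$ and $\Lan(\A)$ denote the number of states and the language of $\A$. The \emph{residuals} of a language $K$ are the sets $w^{-1}K:=\{x\mid wx\in K\}$. We identify them with the states of the minimal DFA of $K$. A word $w$ is \emph{live} in $K$ if $w^{-1}K\ne\emptyset$.

\paragraph{The two learning tasks.}
The input is a non-empty finite set $\Pos\subseteq\Sigma^*$ and an integer $n\ge1$. As in \cite{BN25}, its size is $N:=n+|\Pref(\Pos)|$, where $\Pref(\Pos)$ is the set of prefixes of words of $\Pos$. Let $\Rec(\Pos,n)$ be the set of languages that contain $\Pos$ and have a DFA with at most $n$ states.

\begin{task}[Language minimality]\label{task:min}
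Find a DFA with at most $n$ states whose language is inclusion-minimal in $\Rec(\Pos,n)$.
\end{task}

\begin{task}[Word counting]\label{task:count}
Find a DFA with at most $n$ states whose language $L$ minimizes $|L\cap\Sigma^{\le 2n-2}|$ over $\Rec(\Pos,n)$.
\end{task}

Let $\Fac$ be the set of factors of words of $\Pos$, so that $|\Fac|\le N^2$. A \emph{minimal absent word} \cite{CMR98} is a word outside $\Fac$ whose proper factors are all in $\Fac$. We let $\mu$ be the greatest length of such a word. It is computable in polynomial time.

\paragraph{Thin languages and loop pairs.}
A language is \emph{thin} if the number of its live words of length $m$ is bounded by a polynomial in $m$. This can be tested on a DFA in polynomial time \cite{GKRS10}. A language $K$ is thin if and only if $a^{-1}K$ is thin for every letter $a$.

\begin{definition}
A \emph{loop pair} is a pair $(x,y)$ of non-empty words with different first letters. A language $K$ \emph{supports} $(x,y)$ if it has a residual in which every word of $\{x,y\}^*$ is live.
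\end{definition}

This too can be tested on a DFA in polynomial time. If a subset or a residual of $K$ supports a pair, then so does $K$. A language that supports a pair is not thin, since $\{xy,yx\}^j$ consists of $2^j$ words of equal length.

\section{Learning DFAs without word counting}

Our main result is the following.

\begin{theorem}\label{thm:main}
Task~\ref{task:min} can be solved deterministically in time $2^{\min(\sqrt n,\,\mu)\cdot(\sigma\log N)^{O(1)}}$.
\end{theorem}

\begin{corollary}\label{cor:qp}
Fix the alphabet.
\begin{enumerate}
\item If all words of $\Pos$ have length at most $\lambda$, then Task~\ref{task:min} can be solved in time $2^{(\lambda+1)(\log N)^{O(1)}}$.
\item Suppose that a random source emits the words of $\Pos$ one after another, separated by end markers, using at most $M$ symbols. Suppose that, given any past, each fixed word of $\Sigma^d$ comes next with probability at most $1/2$. Then, with probability at least $1-1/M$, Task~\ref{task:min} is solved in time $2^{d(\log(n+M))^{O(1)}}$.
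\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\mu\le\lambda+1$. In the second, let $r:=\lceil3\log M\rceil$ and fix positions $i<j$ of the stream. Given the symbols before $j$, at most one word of $\Sigma^{rd}$ can start at both positions, and it comes next with probability at most $2^{-r}$. So, with probability at least $1-1/M$, no word of $\Sigma^{rd}$ occurs twice. If $axb$ is a minimal absent word with $a,b\in\Sigma$, then $x$ occurs twice. Hence $\mu\le rd+1$.
\end{proof}

Neither bound of Theorem~\ref{thm:main} is likely to hold for word counting. We prove the next theorem in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Task~\ref{task:count} is NP-hard on instances with $\sigma=2$, $N=n^{O(1)}$ and words of length $O(\log n)$. It cannot be solved on these instances in time $2^{o(n/\log n)}$ unless the Exponential Time Hypothesis (ETH) \cite{IP01} fails.
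\end{theorem}

\paragraph{Barriers.}
The algorithm handles partial automata, and must know whether they can be completed. An accepting sink completes any of them, but it supports every loop pair, and we will need to forbid some pairs. We use the following substitute.

\begin{definition}
A \emph{barrier} for a set $\Pi$ of loop pairs is a DFA whose language contains $\Fac$, is not thin, and supports no pair of $\Pi$.
\end{definition}

\begin{lemma}\label{lem:barrier}
Every set of at most $k$ loop pairs whose words have length at most $\ell$ has a barrier with $O\bigl(\min(\sqrt\ell,\mu)\cdot(k\log(N\ell))^{c}\bigr)$ states, where $c$ is an absolute constant.
\end{lemma}

The proof is in Appendix~\ref{app:barrier}. We will only need polylogarithmically many pairs at a time. Let $\kappa$ be the least positive integer with $2^{\kappa-2}\ge\max(N^2,(16\kappa^3+2)n)$, and set
\[
R:=16\kappa^3,\qquad G:=(R+1)\kappa,\qquad F:=\sigma(G+1)(R+2).
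\]
Then $4\le\kappa=O(\log N)$ and $F=O(\sigma\log^7N)$.

\begin{proposition}\label{prop:transfer}
Suppose that every set of at most $F^5$ loop pairs whose words have length at most $2Fn$ has a barrier with fewer than $s$ states. Then, given $s$, Task~\ref{task:min} can be solved in time $(\sigma N)^{O(\sigma(F+s))}$.
\end{proposition}

Theorem~\ref{thm:main} follows by taking $s=\min(\sqrt n,\mu)\cdot(\sigma\log N)^{O(1)}$, as Lemma~\ref{lem:barrier} allows. The next two sections prove the proposition.

\paragraph{Outline of the proof.}
We explore the tree $\Sigma^*$ depth first, rejecting words whenever some remaining automaton allows it. While the explored tree has few unfinished leaves, there are few ways to fold it into an automaton, and we can list them. A folding that leaves $s$ states unused can be completed by a barrier. The other foldings can be completed by brute force.

It remains to keep the unfinished leaves few. The bound on the number of states may force loops, so the exploration can run far outside $\Pref(\Pos)$. We order it so that it cannot keep branching while it follows a sample word or a single loop. When two loops at one state are forced, we abandon the current leaf and forbid that pair of loops in the nodes explored afterwards. This drives the exploration onto new states. The unused states then shrink geometrically, which limits the number of abandoned leaves.

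\section{The algorithm}

\paragraph{The order of exploration.}
We order the children of each word and cut each path of $\Sigma^*$ into \emph{blocks}. The empty word starts a block. The \emph{experts} of a block start $u$ are the words of $\Fac$ and the infinite words $x^\omega$, where $x$ is a non-empty suffix of $u$ of length at most $2^{\kappa-2}$. There are at most $2^{\kappa-1}$ experts.

Let $w=uz$, where $u$ is the longest prefix of $w$ that starts a block. The \emph{weight} of a child $wa$ is the number of experts of $u$ that begin with $za$. Children are ordered by increasing weight, with ties broken alphabetically. A child of weight $0$ starts a new block. The edge from $w$ to $wa$ is \emph{light} if $wa$ is not the last child.

A light edge at least halves the number of matching experts. Hence \emph{a block has at most $\kappa$ light edges}. By construction, \emph{the word read along a complete block is not a prefix of any of its experts}.

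For $w=a_0\cdots a_{m-1}$, call $i$ a light position if the edge reading $a_i$ is light. Let $\Pi(w)$ be the set of loop pairs
\begin{equation}\label{eq:pairs}
\bigl(\,w[i,j),\ \ w[j,j')\,w[i',j)\,\bigr),
\end{equation}
where $i,j,i',j'$ are light positions with $i<j$, $a_i\ne a_j$ and $i'\le j<j'$. Note that $\Pi(w)\subseteq\Pi(wa)$.

\paragraph{Candidates.}
The algorithm accumulates \emph{constraints} on a language $L$. They have three forms: $w\notin L$; $w^{-1}L\subseteq K$; and $w^{-1}L$ supports no pair of a given set. A \emph{candidate} is a language of $\Rec(\Pos,n)$ that satisfies all constraints imposed so far. Each constraint passes from a language to its subsets. Therefore \emph{an inclusion-minimal candidate is inclusion-minimal in $\Rec(\Pos,n)$}.

\paragraph{The tree.}
The algorithm keeps a finite subtree of $\Sigma^*$ in which every inner node has all $\sigma$ children. A leaf is either \emph{open} or \emph{closed}, and an open leaf may be marked as \emph{abandoned}. Initially $\epsilon$ is an open leaf. Three properties are maintained.
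\begin{itemize}
\item There is a candidate.
\item For each inner node $w$, the candidates agree on whether they contain $w$.
\item Each closed leaf $w$ has a thin \emph{label}, equal to $w^{-1}L$ for every candidate $L$.
\end{itemize}
When all children of a node are closed, its residual is thin and common to all candidates. We then delete the children and close the node with this label. Thus every inner node has an open leaf below it.

The \emph{core} of a candidate $L$, written $\core(L)$, consists of the residuals $w^{-1}L$ of the inner nodes $w$ and of all residuals of labels. It can only grow over time. The \emph{slack} of $L$ is $n-|\core(L)|$, and $L$ is \emph{roomy} if its slack is at least $s$.

\paragraph{One round.}
Stop if no candidate is roomy or all open leaves are abandoned. Otherwise let $v$, the \emph{current leaf}, be the first open leaf in depth-first order that is not abandoned. Let $\Pi$ be the union of $\Pi(v)$ and of the sets $\Pi(u)$ for the abandoned leaves $u$. Apply the first rule that fits.
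\begin{enumerate}
\item If $v^{-1}L=\emptyset$ for some candidate $L$, impose $v^{-1}L\subseteq\emptyset$ and close $v$ with label $\emptyset$.
\item If $v^{-1}L$ is thin for every roomy candidate $L$, choose $K$ inclusion-minimal among the residuals $v^{-1}L$ of \emph{all} candidates, and impose $v^{-1}L\subseteq K$. If $K$ is thin, close $v$ with label $K$. If not, no roomy candidate remains, and we stop.
\item If $v^{-1}L$ supports some pair of $\Pi$ for every candidate $L$, abandon $v$.
\item Impose that $v^{-1}L$ supports no pair of $\Pi$. Then impose $v\notin L$ if some remaining candidate satisfies it. Make $v$ an inner node whose children are open leaves.
\end{enumerate}
On stopping, output the minimal DFA of an inclusion-minimal candidate.

The rules preserve the three properties, so the output solves Task~\ref{task:min}. We must bound the size of the tree and show how to evaluate the rules.

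\section{Bounding the running time}

\subsection{The spine}

In a given round, call an inner node \emph{old} if it was made inner before the latest application of Rule~3. Every old node has an abandoned leaf below it. Every other inner node is an ancestor of the current leaf $v$, since a finished subtree without abandoned leaves has been closed. These other nodes form a path $w_0,\dots,w_{m-1}$, which we call the \emph{spine}. Put $w_m:=v$ and $w_{i+1}=w_ia_i$. The edges of the spine are the $m$ edges from $w_i$ to $w_{i+1}$.

\begin{lemma}\label{lem:basic}
Let $L$ be a candidate such that $v^{-1}L$ is not thin, and put $K_i:=w_i^{-1}L$. Say that a residual \emph{branches} if two different letters lead from it to non-thin residuals.
\begin{enumerate}
\item[(a)] For $i<m$, $K_i$ is neither a residual of a label nor the residual of an old node.
\item[(b)] If $i<m$ and $K_i$ branches, then edge $i$ is light.
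\item[(c)] If $K_i=K_j$ with $i<j$, then one of the edges $i,\dots,j-1$ is light.
\end{enumerate}
\end{lemma}

\begin{proof}
No $K_i$ is thin, whereas residuals of labels are. The residual of an old node supports a pair of $\Pi(u)$ for some abandoned leaf $u$, and Rule~4 forbade these pairs at $w_i$. This gives (a).

If edge $i$ is not light, then the other children of $w_i$ have already been explored. They are closed, so their residuals are thin. This gives (b). It also gives (c), because a cycle whose exits all lead to thin residuals consists of thin residuals.
\end{proof}

We prove the following statement by induction on the rounds.
\begin{quote}
(H) Whenever Rule~3 or Rule~4 is applied, the spine has at most $R$ light edges and at most $(R+1)n$ nodes. Rule~3 is applied with a non-empty spine at most $G$ times.
\end{quote}
Fix a round and assume (H) for the earlier rounds. The present spine is empty, or it extends by one node the spine of the round in which $w_{m-1}$ was made inner. So it has at most $R+1$ light edges and at most $(R+2)n$ nodes.

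Every inner node lies on the present spine or on one of the at most $G$ non-empty spines of abandoned leaves. An open child of a node of such a spine is the end of that spine, or a later sibling at one of its light edges. Hence
\begin{equation}\label{eq:small}
\text{the tree has at most $Fn$ inner nodes and at most $F$ open leaves.}
\end{equation}
Each light edge above the current leaf has a later sibling that is still an open leaf. So $v$ has at most $F$ light positions, and the same was true of each abandoned leaf. Thus $\Pi$ has at most $F^5$ pairs, with words of length at most $2Fn$. Fix a barrier $\D$ for $\Pi$ with $|\D|<s$. (If there is no current leaf, $\Pi$ consists of the pairs of the abandoned leaves.) The set $\Pi$ contains every pair that is forbidden at an inner node.

\subsection{Modifying a candidate}

Let $\B$ be a DFA of any size that recognizes a candidate $L$ and has at most one state with empty language. Let $Q'$ be a set of its states that contains the initial state, the states reached by inner nodes, and the states reached by words that have a closed leaf as a prefix. Form $\B[Q']$ by deleting the other states, adding a copy of $\D$, and redirecting every transition that leaves $Q'$ to the initial state of $\D$.

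\begin{lemma}\label{lem:trim}
Let $L':=\Lan(\B[Q'])$. For every word $w$, each pair of $\Pi$ supported by $w^{-1}L'$ is supported by $w^{-1}L$. If $|Q'|+|\D|\le n$, then $L'$ is a candidate.
\end{lemma}

\begin{proof}
Let $(x,y)\in\Pi$. Suppose that $wz$ leads in $\B[Q']$ to a state $q$ from which all of $\{x,y\}^*$ is live. No word of $\{x,y\}^*$ leads from $q$ into $\D$, because some further word of $\{x,y\}^*$ would then lead to a state with empty language. As $\D$ is never left, the runs on all words of $wz\{x,y\}^*$ stay in $Q'$, and so they are runs of $\B$. A state of $\B$ with empty language is a rejecting sink, and remains one if it is kept. These runs therefore avoid it, and $w^{-1}L$ supports $(x,y)$.

A word of $\Pos$ either stays in $Q'$ or enters $\D$ with a word of $\Fac$ left to read. So $\Pos\subseteq L'$. Every constraint concerns an inner node or a word with a closed leaf as a prefix. The residuals of the latter words are unchanged, and so is the membership of inner nodes. The remaining constraints forbid pairs of $\Pi$ at inner nodes, and they hold by the first part.
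\end{proof}

For a roomy candidate $L$, let $L^\circ$ be the language obtained in this way from the minimal DFA of $L$ with $Q'=\core(L)\cup\{v^{-1}L\}$. It is a candidate, and it has a DFA with at most $|\core(L)|+s$ states.

\begin{lemma}\label{lem:cut}
Suppose that $v=ux$ with $x\notin\Fac$, and that some candidate $L$ has slack at least $s+|x|$. Then Rule~1 applies.
\end{lemma}

\begin{proof}
Take a DFA $\A$ for $L^\circ$ with at most $n-|x|$ states, and consider the sequence of $|x|$ transitions that it takes on $x$ after reading $u$. Run $\A$ together with the string-matching automaton \cite{KMP77} for this sequence of transitions, and go to a rejecting sink on a full match. A partial match of positive length determines the state of $\A$, so at most $|\A|+|x|\le n$ states are needed. No word of $\Pos$ causes a full match, as $x\notin\Fac$. The new language lies between $\Pos$ and $L^\circ$, so it is a candidate. Its residual at $v$ is empty.
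\end{proof}

\subsection{The tree stays small}

The next two lemmas complete the induction for (H).

\begin{lemma}\label{lem:spine}
If Rule~3 or Rule~4 is applied, then the spine has at most $R$ light edges and at most $(R+1)n$ nodes.
\end{lemma}

\begin{proof}
Since Rule~2 does not apply, there is a roomy candidate $L$ such that $v^{-1}L$ is not thin. We use the notation of Lemma~\ref{lem:basic}. By part (c) of that lemma, the bound on nodes follows from the bound on light edges. For $0\le b\le m$, let $g(b)$ be the number of residuals whose first occurrence in $K_0,\dots,K_{m-1}$ is at a position at least $b$.

\medskip\noindent\emph{Step 1: blocks are long.}
Consider a complete block from $w_b$ to $w_{b'}$. Its word is not in $\Fac$. In the round in which $w_{b'}$ was the current leaf, the inner nodes were the old ones and $w_0,\dots,w_{b'-1}$. By Lemma~\ref{lem:basic}(a), the $g(b')$ residuals that first occur from $b'$ onwards were not yet in the core. So $L$ had slack at least $s+g(b')$. Rule~1 did not apply in that round, and Lemma~\ref{lem:cut} gives
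\begin{equation}\label{eq:long}
b'-b>g(b').
\end{equation}

\noindent\emph{Step 2: repeats.}
Scan the positions $0,\dots,m-1$ from left to right. On reaching a position $i$ whose residual has occurred before, choose $\pi\ge1$ with $K_i=K_{i-\pi}$. Let $\tau\ge i$ be the first position with $a_\tau\ne a_{\tau-\pi}$, or $m-1$ if there is none. Call $[i,\tau]$ a \emph{repeat}, and resume the scan after $\tau$.

Every position outside the repeats is a first occurrence. Within the repeat we have $K_j=K_{j-\pi}$, so $K_\tau$ branches unless this is the last repeat. No complete block lies within the edges $i,\dots,\tau-1$. Indeed $\pi\le(R+2)n\le2^{\kappa-2}$, so such a block would be a prefix of its expert of period $\pi$. A repeat therefore meets at most three blocks and has at most $3\kappa$ light edges. By Lemma~\ref{lem:basic}(c), a residual occurs at most $3\kappa+1$ times in one repeat.

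\medskip\noindent\emph{Step 3: after a repeat ending at $\tau$, at most one later repeat contains one of $K_0,\dots,K_\tau$.}
Suppose that two later repeats do. Let the first of them end at $\tau'$ and contain a position $j'$ with $K_{j'}=K_{i'}$ and $i'\le\tau$. Increase $i'$ and $j'$ together as long as $i'<\tau$, $j'<\tau'$ and $a_{i'}=a_{j'}$. When this stops, the residual $K_{i'}=K_{j'}$ is $K_\tau$, or is $K_{\tau'}$, or is left by two different letters. In each case it branches. The residual $K_{\tau-\pi}=K_\tau$ branches too, where $\pi$ is the shift of the repeat ending at $\tau$.

By Lemma~\ref{lem:basic}(b), the edges $\tau-\pi$, $\tau$, $i'$ and $j'$ are light. They define, as in \eqref{eq:pairs}, the loop pair
\[
\bigl(a_{\tau-\pi}\cdots a_{\tau-1},\ \ a_\tau\cdots a_{j'-1}\,a_{i'}\cdots a_{\tau-1}\bigr).
\]
Both words lead from $K_\tau$ back to $K_\tau$, so each of $K_0,\dots,K_\tau$ supports the pair. The second of the two repeats has a position $h>j'$ such that $K_h$ is one of these residuals. But the pair belongs to $\Pi(w_h)$, so Rule~4 forbade it at $w_h$. This is a contradiction.

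\medskip\noindent\emph{Step 4: counting blocks.}
For any $b$, the positions from $b$ onwards whose residual occurs before $b$ lie in at most two repeats: the first repeat that ends at or after $b$ and, by Step~3, at most one more. In particular, each residual occurs at most $1+2(3\kappa+1)\le7\kappa$ times.

Consider $16\kappa$ consecutive complete blocks of the spine, starting at position $b$. At most six of them meet the two repeats just described. The others, at least $14\kappa$ in number, contain only residuals counted by $g(b)$. Their total length is at most $7\kappa\,g(b)$, so one of them has length at most $g(b)/2$. Hence $g(b)\ge2$, and by \eqref{eq:long} the value of $g$ at the end of the $16\kappa$ blocks is less than $g(b)/2$.

As $g(0)\le n$, this can happen at most $\log n$ times. The spine therefore meets at most $16\kappa(\log n+1)+2\le16\kappa^2$ blocks, each with at most $\kappa$ light edges. So it has at most $R$ light edges.
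\end{proof}

\begin{lemma}\label{lem:abandon}
Up to and including the present round, Rule~3 is applied with a non-empty spine at most $G$ times.
\end{lemma}

\begin{proof}
Suppose that Rule~3 is applied now, with $m\ge1$. Let $L$ be a roomy candidate and write its slack as $s-1+e$, so that $e\ge1$. The residual $v^{-1}L$ supports a pair, so Lemma~\ref{lem:basic} applies. We claim that $m>e$.

Add to the minimal DFA of $L$ new copies $c_0,\dots,c_m$ of the states $K_0,\dots,K_m$. For $i<m$, let the letter $a_i$ lead from $c_i$ to $c_{i+1}$. The other transitions of the copies keep their original targets. Redirect to $c_0$ the last transition taken by $w_0$, or make $c_0$ initial if $w_0=\epsilon$. The resulting DFA $\B$ still recognizes $L$. By Lemma~\ref{lem:basic}(a), no old node uses the redirected transition. It is also not the last transition of a closed leaf, nor is it taken below one, since its target is not thin. So $w_i$ reaches $c_i$, while old nodes and closed leaves reach their original states.

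Let $Q':=\core(L)\cup\{c_0,\dots,c_{m-1}\}$. If $m\le e$, then $|Q'|+|\D|\le n$, and $\B[Q']$ recognizes a candidate by Lemma~\ref{lem:trim}. Its residual at $v$ is $\Lan(\D)$, which supports no pair of $\Pi$. This contradicts the condition of Rule~3 and proves the claim.

By Lemmas~\ref{lem:basic}(c) and~\ref{lem:spine}, the spine has at least $m/(R+1)>e/(R+1)$ distinct residuals. By Lemma~\ref{lem:basic}(a), none of them was in the core at the previous application of Rule~3, or at the start if there was none. At that time the value of $e$ was thus larger by a factor of at least $1+1/(R+1)$.

The same language $L$ was a roomy candidate in all earlier rounds, so this argument applies to it at every application of Rule~3 with a non-empty spine. Since $1\le e\le n$, there are at most $(R+1)\log n\le G$ such applications.
\end{proof}

\subsection{Evaluating the rules}

Call a candidate \emph{explicit} if at most $s$ of its residuals lie outside its core.

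\begin{lemma}\label{lem:list}
Given the tree, one can list $(\sigma N)^{O(\sigma(F+s))}$ DFAs, within the same time bound, so that every explicit candidate is recognized by one of them.
\end{lemma}

\begin{proof}
We rebuild the minimal DFA of an explicit candidate from a few guesses. The part formed by the residuals of labels is known. Go through the inner nodes, parents before children. Call a node a \emph{founder} if its residual is neither a residual of a label nor that of an earlier inner node. The founders give the remaining states of the core. For the state of a founder $w$ we know whether it is accepting, and we know its transitions towards the closed children of $w$. Call its other transitions \emph{free}.

Each inner node has at least one child that is not closed. The children of this kind beyond the first, summed over all inner nodes, number one less than the open leaves. So if there are $f\ge1$ founders, then by \eqref{eq:small} there are at most $f+F-1$ free transitions. The root is then a founder. The last transitions taken by the other $f-1$ founders are free and distinct. This leaves at most $F$ other free transitions.

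Guess these transitions and their targets. A state is named by its founder, by a residual of a label, or as one of at most $s$ states outside the core. Guess also the transitions and acceptance of the states outside the core, and the initial state if there is no founder. The guesses determine the DFA: as we go through the inner nodes, a node other than the root is a founder exactly when its last transition is neither known, nor guessed, nor already constructed. By \eqref{eq:small}, the number of guesses is as stated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Each round has a different current leaf. It has length at most $Fn$ and at most $F$ light positions, and it is determined by its length, these positions and their letters. So there are $(\sigma N)^{O(F)}$ rounds and constraints. In each round we compute the list of Lemma~\ref{lem:list} and keep the DFAs that recognize candidates. We claim that the rules can be evaluated on this list alone.

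A candidate that is not roomy is explicit. For a roomy candidate $L$, the candidate $L^\circ$ is explicit and roomy. It contains $v$ if and only if $L$ does. By Lemma~\ref{lem:trim}, every pair of $\Pi$ supported by $v^{-1}L^\circ$ is supported by $v^{-1}L$. If $v^{-1}L$ is empty, so is $v^{-1}L^\circ$. This justifies the test for a roomy candidate and Rules~1, 3 and~4.

For Rule~2, note that either $v^{-1}L^\circ=v^{-1}L$, or $v^{-1}L^\circ$ has the non-thin residual $\Lan(\D)$. So if all listed roomy candidates are thin at $v$, then $v^{-1}L=v^{-1}L^\circ$ is thin for every roomy candidate $L$. In that case the residual at $v$ of every candidate appears in the list, and we can choose $K$.

It remains to see that all candidates are explicit when the algorithm stops. This is clear if none is roomy. Otherwise all open leaves are abandoned. The root is not among them, as $\Pi(\epsilon)=\emptyset$. Let $L$ be roomy, and apply Lemma~\ref{lem:trim} to its minimal DFA with $Q'=\core(L)$. If $u^{-1}L\notin\core(L)$ for an abandoned leaf $u$, we obtain a candidate whose residual at $u$ is $\Lan(\D)$. This contradicts the application of Rule~3 at $u$. So the core contains the initial state and is closed under transitions, and $L$ is explicit. A minimal candidate is then found by pairwise inclusion tests in the list.
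\end{proof}

\section{Conclusion}

Over a fixed alphabet, a language-minimal DFA can be found in time $2^{\sqrt n(\log N)^{O(1)}}$, and in quasi-polynomial time from short or random examples. Under ETH, word counting admits neither the first bound nor a quasi-polynomial algorithm for short examples. Its hardness is therefore not a guide to the complexity of the learning task that it was introduced to solve. The result is asymptotic: the powers of $\log N$ are large, and we have not implemented the algorithm.

We have not settled whether Task~\ref{task:min} is NP-hard over a fixed alphabet for arbitrary samples. Proposition~\ref{prop:transfer} isolates a combinatorial question that bears on it. If $\sqrt\ell$ can be replaced by $\ell^{o(1)}$ in Lemma~\ref{lem:barrier}, then the same algorithm runs in time $2^{N^{o(1)}}$, and the task is not NP-hard unless ETH fails.

\begin{thebibliography}{GKRS10}

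\bibitem[Ang80]{Ang80} D.~Angluin. Finding patterns common to a set of strings. \emph{J. Comput. Syst. Sci.}, 21(1):46--62, 1980.

\bibitem[AP18]{AP18} F.~Avellaneda and A.~Petrenko. Inferring DFA without negative examples. In \emph{ICGI}, PMLR 93, pages 17--29, 2018.

\bibitem[Bat26]{Bat26} G.~Bathie. Separating words with $O(n^{1/4+o(1)})$ states. arXiv:2612.13417, 2026.

\bibitem[BN25]{BN25} B.~Bordais and D.~Neider. Learning DFAs from positive examples only via word counting. arXiv:2511.08431, 2025.

\bibitem[Cha21]{Cha21} Z.~Chase. Separating words and trace reconstruction. In \emph{STOC}, 2021.

\bibitem[CMR98]{CMR98} M.~Crochemore, F.~Mignosi and A.~Restivo. Automata and forbidden words. \emph{Inf. Process. Lett.}, 67(3):111--117, 1998.

\bibitem[GKRS10]{GKRS10} P.~Gawrychowski, D.~Krieger, N.~Rampersad and J.~Shallit. Finding the growth rate of a regular or context-free language in polynomial time. \emph{Int. J. Found. Comput. Sci.}, 21(4):597--618, 2010.

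\bibitem[Gol78]{Gold78} E.~M.~Gold. Complexity of automaton identification from given data. \emph{Inf. Control}, 37(3):302--320, 1978.

\bibitem[IP01]{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62(2):367--375, 2001.

\bibitem[KMP77]{KMP77} D.~E.~Knuth, J.~H.~Morris and V.~R.~Pratt. Fast pattern matching in strings. \emph{SIAM J. Comput.}, 6(2):323--350, 1977.

\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[LOW24]{LOW24} J.~Lingg, M.~de Oliveira Oliveira and P.~Wolf. Learning from positive and negative examples: new proof for binary alphabets. \emph{Inf. Process. Lett.}, 183, 2024.

\bibitem[RGB$^+$23]{Roy23} R.~Roy, J.-R.~Gaglione, N.~Baharisangari, D.~Neider, Z.~Xu and U.~Topcu. Learning interpretable temporal properties from positive examples only. In \emph{AAAI}, pages 6507--6515, 2023.

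\bibitem[RKB13]{RKB13} J.~M.~M.~van Rooij, M.~E.~van Kooten Niekerk and H.~L.~Bodlaender. Partition into triangles on bounded degree graphs. \emph{Theory Comput. Syst.}, 52(4):687--718, 2013.

\bibitem[Rob89]{Rob89} J.~M.~Robson. Separating strings with small automata. \emph{Inf. Process. Lett.}, 30(4):209--214, 1989.

\bibitem[ST83]{ST83} D.~D.~Sleator and R.~E.~Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3):362--391, 1983.

\end{thebibliography}

\appendix

\section{The barriers of Lemma~\ref{lem:barrier}}\label{app:barrier}

For the empty set of pairs, the one-state DFA for $\Sigma^*$ is a barrier. Otherwise let the pairs be $(x_i,y_i)$ for $1\le i\le k$. We give two constructions. In both, all states are accepting except for a rejecting sink, and the DFA has a \emph{clock} that counts letters modulo a prime $p$.

To \emph{watch} a word $f$ at $c\in\mathbb{Z}_p$, where $|f|<p$, is to detect the occurrences of $f$ that end at clock value $c$. This takes one bit, which is reset at the start of the \emph{window} of $|f|$ clock values ending at $c$. Watches with disjoint windows can share their bit. The bit of a newly started watch records a mismatch.

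For each $i$ and each state, we will exhibit a word of $\{x_i,y_i\}^*$ that leads to the sink. This shows that no pair is supported.

\subsection{The bound in terms of $\mu$}

The word $x_i^N$ is not in $\Fac$, so it contains a minimal absent word $f_i$. By Chebyshev's estimates, there is a prime $p>k\mu$ with $p=O(k\mu+k\log\ell)$ that divides no $|x_i|$. The DFA watches each $f_i$ at $i\mu$, and goes to the sink on any detection. It has $2p+1$ states and accepts all of $\Fac$.

A word that mismatches every window is accepted, and its letters at clock value $0$ are arbitrary. So the language is not thin. From any state, a power of $x_i$ sets the clock to any desired value. For a suitable value, reading $x_i^N$ then causes a detection.

\subsection{The bound in terms of $\sqrt\ell$}

\paragraph{Markers.}
Let $h:=\lceil\sqrt\ell\rceil$, and let $t=O(\log N)$ satisfy $2^t>2|\Fac|$. We use an observation of Robson \cite{Rob89}: if two words $f,f'$ of length $2h$ differ exactly in their last letter, then one of them has no period smaller than $h$. Indeed, periods $\pi,\pi'<h$ would give, at the last position $e$,
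\[
f_e=f_{e-\pi}=f'_{e-\pi-\pi'}=f_{e-\pi'}=f'_e .
\]

Let $u_i$ be the shortest power of $x_i$ of length at least $2h$. The words $u_ix_iy_i$ and $u_iy_ix_i$ have the same length $\ell_i\le5\ell$. Counting positions from $1$, they first differ at $d_i:=|u_i|+1$. Name them $X_i$ and $Y_i$ so that the factor $f_i$ of length $2h$ ending at position $d_i$ of $X_i$ has no period smaller than $h$. In any word, two occurrences of $f_i$ are at distance at least $h$.

For $b\in\{0,1\}^t$, let $W_{i,b}\in\{x_i,y_i\}^*$ consist of $X_i$ followed by $t$ pieces. The $j$-th piece is $X_iY_i$ if $b_j=0$ and $Y_iX_i$ if $b_j=1$. For $1\le j\le t$ and $\beta\in\{0,1\}$, put $e_i(j,\beta):=(2j-1+\beta)\ell_i$. Then $f_i$ ends at position $d_i+e_i(j,\beta)$ of $W_{i,b}$ if and only if $b_j=\beta$.

\paragraph{The automaton.}
It depends on $p$, on residues $c_1,\dots,c_k$, and on words $b^1,\dots,b^k\in\{0,1\}^t$. Outside the sink, it always watches each $f_i$ at $c_i$. We will choose these $k$ windows disjoint. Such a detection, called a \emph{trigger}, overrides any other activity and starts stage $(i,1)$.

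In stage $(i,j)$ the DFA also watches $f_i$ at $c_i+e_i(j,0)$ and at $c_i+e_i(j,1)$. The first of these two watches to detect $f_i$ gives an \emph{outcome} $\beta$. If $\beta=b^i_j$, stage $(i,j+1)$ starts. Otherwise the DFA becomes idle until the next trigger. Stage $(i,t+1)$ is the sink, and the DFA starts idle. It has $O(pkt)$ states.

\paragraph{Choosing the clock.}
Read $W_{i,b}$ so that position $d_i$ has clock value $c_i$. Call $(i,b)$ \emph{clean} if no trigger occurs after position $d_i$ and if, for all $j$ and $\beta$, no occurrence of $f_i$ ends at a position that is congruent modulo $p$ to $d_i+e_i(j,\beta)$ but different from it.

The word $W_{i,b}$ has length at most $\omega:=5(2t+1)\ell$, and contains at most $\nu:=\omega/h+1=O(t\sqrt\ell)$ occurrences of each marker. Take $z>\max(\sqrt\omega,2hk)$. Choose $p$ uniformly among the $Z=\Omega(z/\log z)$ primes in $(z,2z]$, and choose the $c_i$ independently and uniformly in $\mathbb{Z}_p$. A positive integer at most $\omega$ has at most one prime factor above $z$. Counting first the occurrences of $f_i$ and then the triggers of other indices, we get
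\[
\Pr[(i,b)\text{ is not clean}]\le\frac{(2t+1)\nu}{Z}+\frac{k\nu}{z}.
\]
The probability that $p$ divides some $\ell_i$, or that two trigger windows meet, is at most $k/Z+4hk^2/z$.

Both bounds are below $1/(8k)$ for some $z=O(\sqrt\ell\,(k\log(N\ell))^{O(1)})$. By Markov's inequality, with probability at least $3/4$, for every $i$ at least half of the pairs $(i,b)$ are clean. We can therefore fix $p$ and the $c_i$ so that this holds, $p$ divides no $\ell_i$, and the trigger windows are disjoint.

\paragraph{Choosing the words $b^i$.}
Fix $i$ and a word $w$. Run the stages on $w$ from stage $(i,1)$ at clock value $c_i$, ignoring triggers and advancing on both outcomes. This yields at most one sequence of $t$ outcomes, and it does not depend on $b^i$. Since $2^{t-1}>|\Fac|$, we can choose $b^i$ so that $(i,b^i)$ is clean and no $w\in\Fac$ yields $b^i$.

If a word of $\Fac$ reached the sink, then its suffix after the last trigger would be a word of $\Fac$ yielding some $b^i$. So all of $\Fac$ is accepted. Words that mismatch every trigger window are accepted, and some clock value lies in no trigger window. So the language is not thin.

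Finally, start in any state. Read a power of $X_i$ to set the clock, and then read $W_{i,b^i}$ with position $d_i$ at clock value $c_i$. Unless the sink has already been reached, a trigger starts stage $(i,1)$ at that position. By cleanness the $t$ outcomes spell $b^i$, and the DFA reaches the sink. This proves Lemma~\ref{lem:barrier}. \qed

\section{The NP-hardness proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from the problem of partitioning the vertices of a graph into triangles. On graphs with $m$ vertices and maximum degree four, this problem is NP-complete, and it has no $2^{o(m)}$ algorithm unless ETH fails \cite{RKB13}. We may assume that $m$ is large and divisible by $3$.

Let $\Sigma:=\{0,1\}$, and let $r$ be least with $2^r\ge200m$. Give each vertex $v$ its own code $\langle v\rangle\in\Sigma^r$ and a set $S_v\subseteq\Sigma^r$ of $33$ words. For each edge, one word is shared by the sets of its two ends. Every other word is in at most one set. For a triangle $T$, the set $S_T:=\bigcup_{v\in T}S_v$ has $96$ words. Let $\mathcal{Z}$ consist of the at most $3m$ sets $S_T$ and $\langle v\rangle\Sigma^r$, and give them distinct codes $\langle Z\rangle\in\Sigma^r$. The sample is
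\[
\Pos:=\bigcup_v 0\langle v\rangle\bigl(0\langle v\rangle\Sigma^r\ \cup\ 10S_v\bigr)\ \ \cup\ \bigcup_{Z\in\mathcal{Z}}1\Sigma^r\langle Z\rangle1Z .
\]
We single out three kinds of residuals of $\Pos$.
\begin{itemize}
\item The \emph{upper} residuals are those of $\epsilon$, of the words $1y$ with $|y|<r$, and of the words $0x$ with $x$ a prefix of a vertex code.
\item The \emph{library} residuals are those of the words $1yt$ with $|y|=r$ and $t\in\Sigma^*$. They do not depend on $y$, and they include $\emptyset$.
\item The \emph{vertex} residuals are the sets $0S_v$, reached by the words $0\langle v\rangle1$.
\end{itemize}
Let $n$ be $m/3$ plus the number of upper and library residuals. Then $n=O(m\log m)$, $N=m^{O(1)}$, and all words of $\Pos$ have length at most $4r+2$. An \emph{error} of a DFA is an accepted word outside $\Pos$ of length at most $2n-2$. All words used below have length $O(r)\le2n-2$.

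The theorem follows once we show that the graph has a partition into triangles if and only if some DFA with at most $n$ states accepts $\Pos$ with at most $63m$ errors.

\subsection{From a partition to a DFA}

Take as states the upper and library residuals, and one state with language $0S_T$ for each triangle $T$ of the partition. Let $0\langle v\rangle1$ lead to the state of the triangle that contains $v$. All other transitions are given by taking residuals. This DFA has at most $n$ states, accepts $\Pos$, and makes $96-33=63$ errors per vertex.

\subsection{From a DFA to a partition}

Consider a DFA with at most $n$ states that accepts $\Pos$ with at most $63m$ errors. Call $x$ a \emph{stem} of a residual $Y$ of $\Pos$ if $x\Sigma^r\subseteq Y$. If $x$ is not a stem, then $|Y\cap x\Sigma^r|\le96$. Since $2^r-96>63m$, two of our words whose residuals have different sets of stems reach different states.

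The stems of $\Pos$ are the words $0\langle v\rangle0\langle v\rangle$ and $1y\langle Z\rangle1\langle v\rangle$, where $Z=\langle v\rangle\Sigma^r$. Each upper residual is distinguished by its stems from all other residuals of the three kinds:
\begin{itemize}
\item Only $\Pos$ has stems of two lengths.
\item The residual of $1y$ with $|y|<r$ is identified by the length $3r+1-|y|\ge2r+2$ of its stems.
\item A stem of the residual of $0x$ determines $x$. It has $0$ in position $r+1$ from the end, where a library stem can only have $1$. Vertex residuals have no stems.
\end{itemize}

As $2^r>63m$, there is a word $y\in\Sigma^r$ such that no error begins with $1y$. Represent each library residual by a word $1yt$ of length at most $4r+3$. Distinct library residuals then reach distinct states. Suppose that $1yt$ and $0\langle v\rangle1$ reach the same state. Then $1yt0S_v\subseteq\Pos$. These words have $0$ in position $r+1$ from the end, so they do not come from a set $S_T$. Hence $0$ is a stem of the residual of $1yt$, a contradiction.

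The words $0\langle v\rangle1$ therefore reach at most $m/3$ states, and this partitions the vertices into at most $m/3$ groups. Consider a group of $g$ vertices that spans $e\le2g$ edges. The union of its sets $S_v$ has $33g-e$ words. So the number of errors beginning with $0\langle v\rangle1$ for $v$ in the group is at least
\[
g\bigl(33(g-1)-e\bigr)=165g-297+\bigl(33(g-3)^2-ge\bigr).
\]
The last term is positive if $g\ne3$, since then $33(g-3)^2>2g^2$. If $g=3$, it is at least $-9$, with equality only for a triangle. So a group causes at least $162g-297$ errors, with equality only if it is a triangle. Summing over the groups gives at least $162m-99m=63m$ errors. As there are at most $63m$, every group is a triangle. \qed

\end{document}
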